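# One Potential Is Enough: A Short Proof of Last-iterate Convergence of Noisy BNN Dynamics in Zero-sum Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Brown–von Neumann–Nash (BNN) dynamics approaches the equilibria of a zero-sum game without regularization. Zhang and Stella recently stated that, under payoff noise of level $\sigma$, its last iterate almost surely settles below an explicit $O(\sigma)$ floor. We give a short, self-contained proof. It tracks the squared distance from the advantage vector to a neighbourhood of the negative orthant, which obeys a descent inequality with no bias term. Almost sure stability follows in a few lines, and the same inequality gives the rate $O(t^{-2/3})$. We recover the published constant exactly when payoffs have range one and the action count is that of the larger action set. Counterexamples show that the published statement is false without these qualifications.

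**Keywords:** learning in games; BNN dynamics; stochastic approximation; last-iterate convergence

## 1 Introduction

A learning rule in a zero-sum game can approach equilibrium on average while its current strategy keeps cycling. Guarantees for the last iterate are therefore of particular interest, especially when payoffs are observed with noise. Zhang and Stella [1] proposed to obtain them from the BNN dynamics. Let $\Gamma_i$ be half the sum of the squared positive advantages of player $i$, whose action set is $A_i$. Their main theorem [1, Theorem 1] asserts that, for unbiased noise of variance at most $\sigma^2$ and Robbins–Monro step sizes,

$$
\limsup_{t\to\infty}\Gamma_i(\pi_t)\le \tfrac12(|A_i|-1)\sqrt{|A_i|}\,\sigma\qquad\text{almost surely.}\tag{1}
$$

To see why a floor appears, consider a player with one good action and one bad action. Noise sometimes makes the bad action look better, and the BNN rule then moves probability towards it. These moves do not average out, because the rule keeps only the positive part of each advantage. Unbiased observations thus give a biased update.

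The analysis in [1] carries this bias through a recursion for $\mathbb E\,\Gamma_i(\pi_t)$, balances it against the descent term, and appeals to the Robbins–Siegmund theorem [8]. The bias term is not summable, so that theorem does not apply directly. We instead choose a potential that vanishes below the floor, and the bias term disappears. Our contributions are as follows.

1. We prove the stability theorem for every finite two-player zero-sum game. The only probabilistic convergence result used is that a nonnegative supermartingale converges.
2. We obtain the rate of [1, Theorem 2] from the same inequality, with no separate transient and stationary regimes. We also sharpen the fixed-point bound of [1, Theorem 3] using one inner product.
3. We show that (1) needs two corrections, which our statement includes. The bound must scale with the payoff range, and it must account for the opponent's number of actions.

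### 1.1 Related Work

The dynamics and its quadratic potential go back to Brown and von Neumann [2]. Hofbauer [3] and Hofbauer and Sandholm [4] extended the Lyapunov analysis to wider classes of games. The first identity in our Lemma 2 belongs to this literature, and we rederive it. Our proof of Theorem 3 is a noisy version of the standard argument that BNN rest points are equilibria.

The noisy model, the three results we reprove, and the treatment of the bias as a Jensen gap are due to Zhang and Stella [1]. We know of no other proof of their theorems.

Our potential combines two known ideas. Squared distance to a convex set drives Blackwell's approachability theorem [5], and the negative orthant is the target set in regret matching [6]. Squaring the excess over a threshold to remove a non-summable term is the device of Liu, Xie and Zhang [7], the work closest to ours in method. Their extensions of Robbins–Siegmund assume an almost sure bound on the increments, which is not among our hypotheses. We borrow their device but do not use their theorems.

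## 2 Preliminaries

Throughout, $\|\cdot\|$ is the Euclidean norm, $[\cdot]_+$ acts coordinatewise, and $e_a$ is a standard basis vector.

### 2.1 Normal-form Games

Let $U$ be the payoff matrix of player 1, so that player 2 receives $-U$. Put

$$
n=\max\{|A_1|,|A_2|\},\qquad D=\max_{a,b}U_{ab}-\min_{a,b}U_{ab}.
$$

Constant games are trivial, so we assume $D>0$ and hence $n\ge2$. At a profile $\pi=(x,y)\in\Delta(A_1)\times\Delta(A_2)$, the expected payoff and the advantage vectors are

$$
v=x^\top Uy,\qquad p=Uy-v\mathbf 1,\qquad q=v\mathbf 1-U^\top x.
$$

Note that $x^\top p=y^\top q=0$.

### 2.2 BNN Dynamics

Write $r=[p]_+$ and $s=[q]_+$, with masses $S=\|r\|_1$ and $T=\|s\|_1$. The BNN field and its potential are

$$
H(\pi)=(r-Sx,\ s-Ty),\qquad \Gamma=\Gamma_1+\Gamma_2=\tfrac12\|r\|^2+\tfrac12\|s\|^2.
$$

The potential vanishes exactly at Nash equilibria. We also write $R=\sqrt{2\Gamma}$.

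### 2.3 Noisy Feedback

In each round, player $i$ observes the payoffs of its actions with an additive error vector $\xi_i$. The observed positive advantages are

$$
\tilde r=[p+\xi_1-(x^\top\xi_1)\mathbf 1]_+,\qquad \tilde s=[q+\xi_2-(y^\top\xi_2)\mathbf 1]_+.
$$

With deterministic step sizes $\eta_t>0$, the update is

$$
\pi_{t+1}=\pi_t+\eta_t\widehat H(\pi_t),\qquad \widehat H=(\tilde r-\|\tilde r\|_1x,\ \tilde s-\|\tilde s\|_1y).\tag{2}
$$

Let $\mathbb E_t$ denote expectation given the history before the noise of round $t$ is drawn. The following hypothesis is in force throughout.

**Assumption 1.** In every round, $\mathbb E_t\,\xi_i(a)=0$ and $\mathbb E_t\,\xi_i(a)^2\le\sigma^2$ for all $i$ and $a$.

This is the assumption of [1], with the conditioning made explicit. Errors may be correlated across actions and players, and their law may depend on the past.

A very large error can carry (2) outside the strategy space, a case that [1] leaves unspecified. When this happens, $\pi_{t+1}$ may be any profile chosen from the information then available, such as the projection. Our results hold for every such rule.

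## 3 BNN Dynamics under Noisy Feedback

This section states the results, and Appendix A proves them in the same order. Adding a constant to all payoffs changes nothing. Dividing payoffs and noise by $D$, while multiplying step sizes by $D$, preserves the iterates and divides both $\Gamma$ and $D\sigma$ by $D^2$. We therefore **assume in the lemmas and proofs that $D=1$ and $0\le U_{ab}\le1$**. The theorems are stated for general $D$.

### 3.1 Discrete Update and Bias

On average, noise pulls the players towards some other profile, with strength $(n-1)\sigma$.

**Lemma 1.** *In every round there is a profile $\pi'$ such that*

$$
\mathbb E_t\widehat H(\pi_t)=H(\pi_t)+(n-1)\sigma\,(\pi'-\pi_t).
$$

### 3.2 Convergence Results

We first compare the effect of such a pull with the dissipation of the noiseless field.

**Lemma 2.** *Let $Q=S\|r\|^2+T\|s\|^2$. At every profile $\pi$, and for every profile $\pi'$,*

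$$
\langle\nabla\Gamma,H\rangle=-Q,\qquad R^2\,\langle\nabla\Gamma,\pi'-\pi\rangle\le\sqrt n\,Q.
$$

Dissipation therefore wins as soon as $R^2>(n-1)\sqrt n\,\sigma$. This suggests measuring only the excess over that level:

$$
\rho=\big((n-1)\sqrt n\,\sigma\big)^{1/2},\qquad W=[R-\rho]_+^2,\qquad W_t=W(\pi_t).
$$

**Lemma 3.** *There is a constant $C$, depending only on $n$, such that*

$$
\mathbb E_tW_{t+1}\le W_t-\eta_t\big(\sqrt{W_t}+\rho\big)W_t+C\eta_t^2\,(W_t+\rho^2).
$$

The only positive error is now of order $\eta_t^2$. It is summable, and the main theorem follows.

**Theorem 1 (Stability).** *If $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\infty$, then*

$$
\limsup_{t\to\infty}\Gamma(\pi_t)\le\Gamma_*:=\tfrac12(n-1)\sqrt n\,D\sigma\qquad\text{almost surely.}
$$

For $D=1$ and $|A_i|=n$, this is the constant in (1). Here it bounds the sum $\Gamma_1+\Gamma_2$, and so also each term. Section 4 shows that the dependence on $D$ and on both action sets is necessary.

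Lemma 3 also controls the speed at which the floor is reached.

**Theorem 2 (Rate).** *Let $\eta_t=c/(t+t_0)^{2/3}$, where $c>0$ and $t_0\ge1$. There is a constant $M$, independent of $\sigma$ and $t$, such that*

$$
\mathbb E\,\Gamma(\pi_t)\le\big(\sqrt{\Gamma_*}+\sqrt{M\eta_t}\big)^2\qquad\text{for all }t.
$$

Thus $\mathbb E\,\Gamma(\pi_t)=O(t^{-2/3})$ as long as $M\eta_t\ge\Gamma_*$, and for all $t$ when $\sigma=0$. The form of the remainder in Lemma 3 matters here. A plain $O(\eta_t^2)$ remainder, as in [1, Lemma 2], would balance $\eta_tW_t^{3/2}$ already at $W_t\asymp t^{-4/9}$.

### 3.3 Bias and Centroid Shift

Rest points of the mean update satisfy a bound that is quadratic in $\sigma$ and independent of the payoffs.

**Theorem 3 (Centroid shift).** *If $\mathbb E\widehat H(\pi)=0$, then $\Gamma_i(\pi)\le\frac12(|A_i|-1)\sigma^2$ for each player $i$.*

This improves the bound $\frac12|A_i|(|A_i|-1)^2\sigma^2$ of [1, Theorem 3]. The proof needs neither Gaussian noise nor an ordering of the actions.

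## 4 Counterexamples

The examples below explain the form and scope of Theorem 1. They play no part in its proof.

In the first two, one player has a good action and $N$ identical bad actions, and only the good action is observed with noise. Let $z$ be the total probability of the bad actions, and let $g$ be the observed payoff of the good action minus that of a bad one. Then (2) reads

$$
z_{t+1}-z_t=\eta_t\big(N(1-z_t)^2[-g]_+-z_t^2[g]_+\big).\tag{3}
$$

We take Robbins–Monro step sizes with $\eta_t\le1/(3ND)$, which keeps the iterates of both examples in the strategy space.

**The payoff range is needed.** Take a $2\times2$ game in which the actions of player 1 pay $D$ and $0$, whatever the opponent does. Let the noise be $\pm2D$ with independent fair signs, so that $\sigma=2D$ and $g\in\{3D,-D\}$. By (3),

$$
\mathbb E_t(z_{t+1}-z_t)=\tfrac12D\eta_t\big((1-z_t)^2-3z_t^2\big)\ge\tfrac12D\eta_t(1-4z_t).
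$$

Starting from $z_0=1/2$, induction gives $\mathbb Ez_t\ge1/4$. Since $\Gamma_1=D^2z^2/2$ is bounded, the reverse Fatou lemma yields

$$
\mathbb E\limsup_t\Gamma_1(\pi_t)\ge D^2/32=D\sigma/64.
$$

The right side of (1) is $\sigma/\sqrt2$, so (1) fails for $D\ge46$. Any valid floor that is linear in $\sigma$ must grow at least linearly in $D$.

**The opponent's action count is needed.** Let $U$ have one column $(0,\frac13)^\top$ and $N$ copies of the column $(1,\frac23)^\top$. Then $D=1$ and $|A_1|=2$. The first column is the good action of player 2, with true gap in $[\frac13,1]$.

Fix $\sigma\in(0,1]$ and $N\ge512/\sigma^2$. Switch the noise on until $z\ge\frac34$, then off until $z\le\frac14$, and repeat. When on, it equals $\pm2$ with probability $\sigma^2/8$ each, and $0$ otherwise. Assumption 1 holds.

While the noise is on, the mean of (3) is at least $\eta_t(N\sigma^2/128-3)\ge\eta_t$. Since $z\le1$, each such phase ends almost surely. While the noise is off, (3) is at most $-\eta_t/48$, so the step sizes of each descent sum to at most $48$.

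Let $\epsilon$ be the largest value of $\|r\|$ during a descent, endpoints included. The payoff gap of player 1 is $(2z-1)/3$. Hence $x_1\ge1-6\epsilon$ at the start and $x_1\le6\epsilon$ at the end. Each step moves $x_1$ by at most $\eta_t\epsilon$, so $1-12\epsilon\le48\epsilon$. Therefore $\limsup_t\Gamma_1(\pi_t)\ge1/7200$ almost surely, which contradicts (1) for small $\sigma$.

**Extensive-form games.** We do not prove the separate extensive-form statements [1, Theorems 4–6]. They are derived from a dissipation identity [1, Lemma 3] that fails when a player moves twice.

For instance, let a player either stop and receive $\frac12$, or continue, which it does with probability $w$. It then chooses between payoffs $1$ and $0$, taking the latter with probability $z<\frac12$. The positive advantages are $a=(1-w)(\frac12-z)$ and $z$, and the flow is $\dot w=(1-w)a$, $\dot z=-z^2$. Thus

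$$
\tfrac{d}{dt}\,\tfrac12(a^2+z^2)=-a^3-z^3+(1-w)az^2,
$$

whereas the claimed identity omits the last term.

## 5 Conclusion

Measuring the excess over the noise floor reduces the convergence analysis of noisy BNN dynamics to one descent inequality. That inequality gives almost sure stability and the $t^{-2/3}$ rate in all two-player zero-sum normal-form games, assuming only unbiased noise of bounded variance. Whether the extensive-form dynamics of [1] has the same guarantees is left open.

## Appendix A: Theoretical Proofs

We use two textbook facts.

- A nonnegative supermartingale converges almost surely to a finite limit.
- The squared distance to a nonempty closed convex set $K$ has gradient $2(\mathrm{Id}-P_K)$, where $P_K$ is the projection. This gradient is $2$-Lipschitz.

### A.1 Proof of Lemma 1

The error in the advantage of action $a$ of player 1 is $\varepsilon_a=\sum_{b\ne a}x_b(\xi_1(a)-\xi_1(b))$. It has conditional mean zero, and the triangle inequality in $L^2$ gives

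$$
(\mathbb E_t\varepsilon_a^2)^{1/2}\le2(1-x_a)\sigma.\tag{4}
$$

Put $\delta_a=\mathbb E_t\tilde r_a-r_a$. By convexity and subadditivity of $[\cdot]_+$,

$$
0\le\delta_a\le\mathbb E_t[\varepsilon_a]_+=\tfrac12\mathbb E_t|\varepsilon_a|\le(1-x_a)\sigma.
$$

Hence $\sum_a\delta_a\le(n-1)\sigma$. The bias of player 1 is $\sum_a\delta_a(e_a-x)$, so it equals $(n-1)\sigma(x'-x)$ for some convex combination $x'$ of $x$ and the $e_a$. The same argument applies to player 2. ∎

### A.2 Proof of Lemma 2

Along a direction $(\dot x,\dot y)$ tangent to the strategy space, we have $\dot v=\dot x^\top p-\dot y^\top q$ and

$$
\dot\Gamma=r^\top\dot p+s^\top\dot q=r^\top U\dot y-\dot x^\top Us-(S-T)\dot v.\tag{5}
$$

The definitions also give $r^\top Uy=Sv+\|r\|^2$ and $x^\top Us=Tv-\|s\|^2$.

In the direction $H$, the two terms $r^\top Us$ cancel and $\dot v=\|r\|^2-\|s\|^2$. Thus

$$
\dot\Gamma=-T\|r\|^2-S\|s\|^2-(S-T)(\|r\|^2-\|s\|^2)=-Q.
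$$

For the direction $\pi'-\pi$, with $\pi'=(x',y')$, we may assume $S\ge T$. Indeed, exchanging the players replaces $U$ by $\mathbf 1\mathbf 1^\top-U^\top$, whose entries also lie in $[0,1]$. Let $m=\max_bs_b$, so that $0\le m\le1$ and $R^2\ge\|r\|^2+m^2\ge2m\|r\|$. Then (5) gives

$$
\begin{aligned}
\dot\Gamma&=r^\top Uy'-x'^\top Us+(S-T)\big(y'^\top q-x'^\top Uy\big)-R^2\\
&\le S+Sm-2m\|r\|\ \le\ \max\{S,\ 2(S-\|r\|)\}.
\end{aligned}
$$

It remains to show that $R^2$ times this maximum is at most $\sqrt n\,Q$. This is trivial if $r=0$. Both sides are homogeneous of degree three in $(r,s)$, so we may take $\|r\|=1$ and write $z=\|s\|$. Then $1\le S\le\sqrt n$, $R^2=1+z^2$ and $Q\ge S+z^3$. Since $z^2-z^3\le\frac4{27}$ and $2z^2-z^3\le\frac{32}{27}$ for $z\ge0$,

$$
\begin{aligned}
S(1+z^2)&\le S(\sqrt2+z^3)\le\sqrt n\,(S+z^3),\\
2(S-1)(1+z^2)&\le(S-1)(4+z^3)\le S^2+Sz^3\le\sqrt n\,(S+z^3).
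\end{aligned}
$$

This proves the claim. ∎

### A.3 Proof of Lemma 3

We have $W\le R^2\le2n$. If $\rho^2>2n$, then $W\equiv0$, and Lemma 3 and Theorems 1 and 2 are trivial. So assume $\rho^2\le2n$ in A.3–A.5. The constants $C_1,C_2,C$ depend only on $n$.

*First order.* Where $R>\rho$, we have $\nabla W=2(R-\rho)R^{-1}\nabla\Gamma$. Also $Q\ge\|r\|^3+\|s\|^3\ge R^3/2$. Lemmas 1 and 2 therefore give

$$
\langle\nabla W,\mathbb E_t\widehat H\rangle\le-\frac{2(R-\rho)}{R}\,Q\Big(1-\frac{\rho^2}{R^2}\Big)\le-(R+\rho)W\le-(\sqrt W+\rho)W.\tag{6}
$$

Where $R\le\rho$, both $W$ and $\nabla W$ vanish, so the final bound holds there too.

*Remainder.* The distance from $(p,q)$ to the nonpositive orthant is $R$. So $W$ is the squared distance from $(p,q)$ to the closed $\rho$-neighbourhood of that orthant, a convex set containing $0$. Since $(p,q)$ is polynomial in $\pi$, the gradient $\nabla W$ is bounded and Lipschitz on the strategy space, uniformly in $\rho$.

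Put $Z=\eta_t(\|\tilde r\|_1+\|\tilde s\|_1)$, so that $\eta_t\|\widehat H\|\le2Z$. Then

$$
W_{t+1}\le W_t+\eta_t\langle\nabla W(\pi_t),\widehat H\rangle+C_1Z^2.\tag{7}
$$

Indeed, if $Z\le1$, the update (2) stays in the strategy space and (7) is Taylor's inequality. If $Z>1$, then (7) holds for any profile $\pi_{t+1}$, because $W$ and $\nabla W$ are bounded.

Finally, $\tilde r_a\le r_a+|\varepsilon_a|$, and likewise for player 2. By (4),

$$
C_1\mathbb E_tZ^2\le C_2\eta_t^2(R^2+\sigma^2)\le C\eta_t^2(W_t+\rho^2),
$$

where we used $R^2\le2W_t+2\rho^2$ and $\sigma^2\le\rho^4\le2n\rho^2$. Taking $\mathbb E_t$ in (7) and inserting (6) proves the lemma. ∎

### A.4 Proof of Theorem 1

By Lemma 3 and $W_t+\rho^2\le4n$, the process

$$
W_t+\sum_{k<t}\eta_kW_k^{3/2}+4nC\sum_{k\ge t}\eta_k^2
$$

is a nonnegative supermartingale, so it converges almost surely. Its nondecreasing middle term is then bounded and converges, and hence $W_t$ converges too. Since $\sum_k\eta_k=\infty$, the limit of $W_t$ must be $0$. Therefore $\limsup_t\Gamma(\pi_t)\le\rho^2/2=\Gamma_*$. ∎

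### A.5 Proof of Theorem 2

Let $w_t=\mathbb EW_t$. Lemma 3 and Jensen's inequality give $w_{t+1}\le f_t(w_t)$, where

$$
f_t(w)=w-\eta_t(\sqrt w+\rho)w+C\eta_t^2(w+\rho^2).
$$

Set $M=2n/\eta_{t_1}$, with $t_1$ so large that, for all $t\ge t_1$,

$$
f_t\text{ is increasing on }[0,2n],\qquad M\ge C\rho,\qquad \sqrt M\ge c^{-3/2}+C\sqrt{\eta_t}.
$$

Because $\rho^2\le2n$, we can choose $t_1$ independently of $\sigma$.

We claim that $w_t\le M\eta_t$ for all $t$. For $t\le t_1$, this follows from $w_t\le2n$. If it holds at some $t\ge t_1$, then $M\eta_t\le2n$, and

$$
\begin{aligned}
w_{t+1}\le f_t(M\eta_t)&=M\eta_t-M\eta_t^{5/2}\big(\sqrt M-C\sqrt{\eta_t}\big)-\rho\eta_t^2(M-C\rho)\\
&\le M\big(\eta_t-c\,(t+t_0)^{-5/3}\big)\le M\eta_{t+1}.
\end{aligned}
$$

The last step uses the convexity of $t\mapsto\eta_t$. This proves the claim. Since $\sqrt\Gamma\le\sqrt{\Gamma_*}+\sqrt W$, the triangle inequality in $L^2$ completes the proof. ∎

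### A.6 Proof of Theorem 3

At a rest point, $\mathbb E\tilde r$ is a multiple of $x$, so $p^\top\mathbb E\tilde r=0$. For $p_a<0$ we have $|p_a|\,\tilde r_a=|p_a|\,[\varepsilon_a-|p_a|]_+\le\varepsilon_a^2/4$. Using $\mathbb E\tilde r_a\ge r_a$ and (4),

$$
\|r\|^2\le\sum_{p_a>0}p_a\,\mathbb E\tilde r_a=\sum_{p_a<0}|p_a|\,\mathbb E\tilde r_a\le\sum_a(1-x_a)^2\sigma^2\le(|A_1|-1)\sigma^2.
$$

The same argument applies to player 2. ∎
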